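# Subgradient Projection: Hölder Hessians, Redundant Constraints, and the Rate of Convergence

Claude

*Autonomous unpublished manuscript*

Sreedharan's algorithm for convex programs with curved constraints tilts a projected subgradient inward and halves a tolerance to prevent jamming. Its error after $k$ iterations, maximized over starting points, is estimated for programs with locally Lipschitz gradients and quadratic growth. Strict complementarity is not assumed. If all multipliers give the same Lagrangian and its Hessian is Lipschitz, the convergence is linear. If that Hessian is only Hölder continuous of order $\nu\in(0,1)$, the sharp order is $k^{-2(2+\nu)/(1-\nu)}$. Without the condition on the multipliers the sharp order is $k^{-2}$, even for quadratic data, and one redundant affine constraint can cause the whole loss.

## 1. Introduction

Sreedharan [11] extended his algorithm [10] to curved constraints by combining two safeguards. A tolerance keeps nearly binding constraints in the direction-finding problem, and a correction tilts the direction into the feasible set. The two work against each other, since the correction moves the iterate away from the very constraints that the tolerance is meant to retain. We ask what this costs, and whether the cost can depend on how the feasible set is described. The paper [11] proves convergence but gives no rate.

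We assume locally Lipschitz gradients and quadratic growth. The error is then always $O(k^{-2})$ (Theorem 5.4). If all multipliers give the same Lagrangian, a Lipschitz Hessian of the Lagrangian yields linear convergence, and a Hölder Hessian of order $\nu\in(0,1)$ yields $O(k^{-2(2+\nu)/(1-\nu)})$ (Theorem 7.2). Each of these exponents is attained by a single sequence in $\mathbb R^3$ (Theorem 8.1). Thus the speed of this first-order method depends on smoothness up to the third order. Finally, we give a quadratically constrained quadratic program whose worst-case error over starting points decays linearly, but has exact order $k^{-2}$ once a redundant affine constraint is added (Theorem 9.1). There the correction pushes the added constraint out of the tolerance band, and the next step brings it back.

Pironneau and Polak [8] proved linear convergence for two modifications of Zoutendijk's procedures and found one of the original procedures to be sublinear. For maxima of smooth functions, the nearly linear rates of Davis and Jiang [2] and Kong and Lewis [5] use affine independence and strict complementarity. These conditions also appear in Abbasov's local analysis [1]. Strict complementarity has been dispensed with for projection and primal-dual methods [3, 7], whose steps are not cut short by the first constraint they meet. Counting such truncated steps is our main task. We adapt an idea from Sussmann's bound on the switchings of an optimal control [12]; related bounds in continuous time are due to Shen [9]. A distinction between Lipschitz and Hölder Hessians has also been found for the convergence of the planar DFP method [6].

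## 2. Problem

Let $\Omega\subset\mathbb R^d$ be open and convex. Let $f,g_1,\dots,g_m,v_1,\dots,v_r$ be convex functions on $\Omega$ with locally Lipschitz gradients. Put
$$F_j=f+v_j,\qquad F=\max_jF_j,\qquad X=\{x\in\Omega\mid g_i(x)\le0,\ i=1,\dots,m\}.$$
We assume that $X$ is compact and contains a point $a$ with $g_i(a)<0$ for all $i$. Problem (P) is to minimize $F$ on $X$. Throughout we assume quadratic growth: for some $\bar x\in X$ and $c>0$,
$$F(x)\ge F(\bar x)+c|x-\bar x|^2,\qquad x\in X.\tag{QG}$$
This replaces the strict convexity of $f$ required in [11]. It holds when $f$ is strongly convex, as in both of our examples.

A *multiplier* consists of numbers $\theta_j,\mu_i\ge0$ with $\sum\theta_j=1$, where $\theta_j=0$ if $F_j(\bar x)<F(\bar x)$ and $\mu_i=0$ if $g_i(\bar x)<0$, such that the Lagrangian
$$L=\sum\theta_jF_j+\sum\mu_ig_i$$
satisfies $\nabla L(\bar x)=0$. Multipliers exist by Slater's condition. In Section 7 we shall assume:
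$$\text{All multipliers give the same function }L.\tag{U}$$
This holds if the multiplier is unique. It also holds if all $v_j$ and $g_i$ are affine, for then two Lagrangians differ by an affine function whose value and gradient vanish at $\bar x$.

## 3. Notation

As in [11], inner products are written by juxtaposition, and $N[S]$ is the point of least norm in a closed convex set $S$. The members of
$$I_\varepsilon(x)=\{i\mid g_i(x)\ge-\varepsilon\},\qquad J_\varepsilon(x)=\{j\mid F_j(x)\ge F(x)-\varepsilon\}$$
are the *$\varepsilon$-binding* constraints and maximands at $x$. *Binding* means $0$-binding. Put
$$y_\varepsilon(x)=N\big[\operatorname{conv}\{\nabla F_j(x)\mid j\in J_\varepsilon(x)\}+\operatorname{cone}\{\nabla g_i(x)\mid i\in I_\varepsilon(x)\}\big].$$
Thus $y=y_\varepsilon(x)$ can be written, using only $\varepsilon$-binding indices, as
$$y=\sum\theta_j\nabla F_j(x)+\sum\mu_i\nabla g_i(x),\qquad\theta_j,\mu_i\ge0,\quad\sum\theta_j=1.\tag{3.1}$$
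By minimality, these indices satisfy
$$\nabla F_j(x)y\ge|y|^2,\qquad\nabla g_i(x)y\ge0,\tag{3.2}$$
with equality whenever the corresponding weight in (3.1) is positive.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem and the initial tolerance, but not on the starting point or the iteration.

## 4. Algorithm

The following is a condensed statement of Steps 3–12 of [11, Algorithm 4.1].

**4.1. Algorithm.** Fix $\bar\varepsilon$ with $0<\bar\varepsilon<-\max_ig_i(a)$.

*Step 1.* Choose $x_0\in X$. Put $k=0$ and $\varepsilon=\bar\varepsilon$.

*Step 2.* If $y_0(x_k)=0$, stop. Otherwise halve $\varepsilon$ as long as $|y_\varepsilon(x_k)|^2\le\varepsilon$. Then put $\varepsilon_k=\varepsilon$, $s_k=y_\varepsilon(x_k)$ and $I=I_\varepsilon(x_k)$.

*Step 3.* Among the vectors $u=\sum_{i\in I}\mu_i\nabla g_i(x_k)$, $\mu_i\ge0$, that satisfy
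$$\nabla g_i(x_k)u\ge|\nabla g_i(x_k)|,\qquad i\in I,$$
choose $u_k$ so as to minimize $\sum\mu_i$. If $I$ is empty, $u_k=0$.

*Step 4.* Put
$$M_k=\big(|\nabla f(x_k)|+\max_j|\nabla v_j(x_k)|\big)|u_k|,\qquad\lambda_k=\frac{|s_k|^2}{2M_k+1},\qquad t_k=s_k+\lambda_ku_k.$$

*Step 5.* Let $\alpha_k$ minimize $F(x_k-\alpha t_k)$ over those $\alpha\ge0$ for which $x_k-\alpha t_k\in X$ and $g_i(x_k-\alpha t_k)\le g_i(x_k)$ for all $i\in I$. Put $x_{k+1}=x_k-\alpha_kt_k$, increase $k$ by one, and return to Step 2.

**4.2.** The formula for $M_k$ is the one used in [11, (5.19.8)]. The steps are well defined by [11, Lemmas 5.12, 5.14, 5.16], which do not use strict convexity. The original algorithm begins with a test that stops it if $f$ has an unconstrained minimizer in $X$ at which every $\nabla v_j$ vanishes. This test does not stop it in either of our examples.

**4.3.** Let $E_k$ be the supremum of $F(x_k)-F(\bar x)$ over all starting points and all permitted choices in Steps 3 and 5. After a stop the error is taken to be zero. The iterations with $\varepsilon_k=\varepsilon$ form the *$\varepsilon$-phase* of a sequence. We write $\Delta_k=F(x_k)-F(x_{k+1})\ge0$.

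## 5. The General Estimate

**5.1. Lemma.** *For $x\in X$ and $\varepsilon\le\bar\varepsilon$, the weights in (3.1) are bounded by $C$. At every iteration,*
$$|s_k|\le C,\qquad|t_k-s_k|\le C|s_k|^2,\qquad|t_k|\le C|s_k|,\tag{5.1.1}$$
*and the $\varepsilon_k$-binding indices satisfy*
$$\nabla F_j(x_k)t_k\ge\tfrac12|s_k|^2,\qquad\nabla g_i(x_k)t_k\ge c|s_k|^2.\tag{5.1.2}$$

*Proof.* We have $|y_\varepsilon(x)|\le\max_j|\nabla F_j(x)|\le C$. For $i\in I_\varepsilon(x)$, convexity gives
$$\nabla g_i(x)(x-a)\ge-\bar\varepsilon-g_i(a)\ge c.\tag{5.1.3}$$
Multiplying (3.1) by $x-a$ therefore bounds $\sum\mu_i$.

If $I$ is not empty, [11, Lemma 5.15] states that
$$|u_k|\le\frac{\max_I|\nabla g_i(x_k)|}{|w|^2\min_I|\nabla g_i(x_k)|},$$
where $w$ is the point of least norm in the convex hull of the normalized gradients. By (5.1.3), both factors in the denominator are bounded below. Hence $|u_k|,M_k\le C$ and $c|s_k|^2\le\lambda_k\le|s_k|^2$. This gives (5.1.1). Finally, (3.2) and Step 3 give $\nabla F_j(x_k)t_k\ge|s_k|^2-\lambda_kM_k$ and $\nabla g_i(x_k)t_k\ge\lambda_k|\nabla g_i(x_k)|$, which imply (5.1.2). ∎

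**5.2. Lemma.** *We have $F(x_k)-F(\bar x)\le C\varepsilon_k$. Both $x_k$ and $x_{k+1}$ lie within $C\sqrt{\varepsilon_k}$ of $\bar x$.*

*Proof.* The case $\varepsilon_k=\bar\varepsilon$ follows from compactness. Otherwise put $\varepsilon=\varepsilon_k$ and let $x$ be the first iterate of the $\varepsilon$-phase. The tolerance $2\varepsilon$ was rejected at $x$. By (3.1), convexity and the bound on the weights,
$$F(x)-F(\bar x)\le y_{2\varepsilon}(x)(x-\bar x)+C\varepsilon\le\sqrt{2\varepsilon}\,|x-\bar x|+C\varepsilon.$$
With (QG) this gives $F(x)-F(\bar x)\le C\varepsilon$. Since $F$ does not increase along the sequence, both assertions follow, the second by (QG). ∎

**5.3. Lemma.** *There are constants $\alpha^*>0$ and $c_0\in(0,\frac12)$ with the following properties. Call an index new if it is not $\varepsilon_k$-binding at $x_k$.*

(i) *If the first new index to become binding along $x_k-\alpha t_k$ is a constraint, and this happens at $\alpha=\beta\le\alpha^*$, then $\alpha_k=\beta$.*

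(ii) *If $\Delta_k\le c_0\varepsilon_k$, then some new index is binding at $x_{k+1}$, and*
$$\alpha_k\le4\Delta_k/\varepsilon_k,\qquad|s_k|\le C\Delta_k/\varepsilon_k.\tag{5.3.1}$$

*Proof.* The gradients are Lipschitz on a compact convex neighborhood of $X$. By Lemma 5.1 we can choose $\alpha^*$ so that, for $0\le\alpha\le\alpha^*$, the ray stays in this neighborhood, the $\varepsilon_k$-binding constraints decrease along it, and the $\varepsilon_k$-binding maximands have derivative at most $-|s_k|^2/4$.

Let $\beta$ be the first $\alpha\le\alpha^*$ at which a new index is binding, with $\beta=\alpha^*$ if there is none. Every $\alpha\in[0,\beta]$ is admissible in Step 5, and on this interval $F$ is the maximum of the $\varepsilon_k$-binding maximands. Hence
$$\alpha_k\ge\beta,\qquad\Delta_k\ge\beta|s_k|^2/4\ge\beta\varepsilon_k/4.\tag{5.3.2}$$
A new constraint that vanishes at $\beta$ is positive beyond $\beta$, by convexity. This proves (i).

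For (ii), take $c_0<\alpha^*/4$. Then $\beta<\alpha^*$ by (5.3.2), so a new index is binding at $\beta$. If it is a maximand, that function has risen from below $F(x_k)-\varepsilon_k$ to at least $F(x_k)-\Delta_k$. By convexity it increases strictly beyond $\beta$. So in either case $\alpha_k=\beta$, and one of the functions has risen by at least $\varepsilon_k/2$. Consequently $\varepsilon_k\le C\alpha_k|s_k|$. Together with (5.3.2), this gives (5.3.1). ∎

**5.4. Theorem.** *Under the standing assumptions of Section 2, without* (U), *we have $E_k=O(k^{-2})$.*

*Proof.* Since $|s_k|>\sqrt{\varepsilon_k}$, Lemma 5.3(ii) shows that $\Delta_k\ge c\varepsilon_k^{3/2}$ at every iteration. By Lemma 5.2 an $\varepsilon$-phase has at most $C\varepsilon^{-1/2}$ iterations. Summing over the tolerances $2^{-l}\bar\varepsilon\ge\varepsilon_k$ gives $k+1\le C\varepsilon_k^{-1/2}$. Now apply Lemma 5.2 again. ∎

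## 6. A Linear Model

**6.0.** To improve Theorem 5.4 we must exclude long runs of steps that each end at a new index. We first do so for a model, independent of (P), in which the normals are fixed and the gradient varies linearly.

Fix vectors $b_1,\dots,b_n$ in a Euclidean space of dimension $d$. For $A\subset\{1,\dots,n\}$, put
$$\Pi_Ap=N[p+\operatorname{cone}\{b_i\mid i\in A\}].$$
The vector $s=\Pi_Ap$ is characterized by
$$s=p+\sum_{i\in A}w_ib_i,\qquad w_i\ge0,\quad b_is\ge0,\quad w_i(b_is)=0\quad(i\in A).\tag{6.0.1}$$
These conditions also describe the projection of $p$ onto the cone $\{s\mid b_is\ge0,\ i\in A\}$. Thus $\Pi_A$ is nonexpansive and positively homogeneous, and $p(\Pi_Ap)=|\Pi_Ap|^2$. If $P$ is the orthogonal projection onto $W=\operatorname{span}\{b_1,\dots,b_n\}$, then
$$P\Pi_Ap=\Pi_APp,\qquad|\Pi_Ap-p|\le|Pp|.\tag{6.0.2}$$

The first lemma is a case of the known Lipschitz stability of projections onto polyhedra [13]. We include the short proof.

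**6.1. Lemma.** *Let $\delta\ge0$ and $s=p+\sum_{i\in A}w_ib_i$ with $w_i\ge0$. Suppose that $b_is\ge-\delta$ for $i\in A$, and that $b_is\le\delta$ whenever $w_i>0$. Then $|s-\Pi_Ap|\le C\delta$, where $C$ depends only on the $b_i$.*

*Proof.* Put $\beta_i=b_is$ if $w_i>0$, and $\beta_i=-\delta$ otherwise. For $0\le\tau\le1$, let $s(\tau)$ be the projection of $p$ onto $\{s'\mid b_is'\ge\tau\beta_i,\ i\in A\}$, a set that contains $\tau s$. Then $s(0)=\Pi_Ap$ and $s(1)=s$.

For $S\subset A$, consider those $\tau$ for which $s(\tau)-p\in\operatorname{cone}\{b_i\mid i\in S\}$ and $b_is(\tau)=\tau\beta_i$ for $i\in S$. By the optimality conditions, they form a linear image of a polyhedron, hence a closed interval, and these finitely many intervals cover $[0,1]$. On one such interval, $s(\tau)-s(\tau')$ lies in the span of the $b_i$, $i\in S$, and has inner products $(\tau-\tau')\beta_i$ with them. Its norm is therefore at most $C\delta|\tau-\tau'|$. The lemma follows. ∎

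**6.2.** A *chain* of length $R$ consists of a linear map $H$, numbers $\alpha_k>0$ $(0\le k<R)$, vectors $p_k$, and numbers $z_{ik}\ge0$ $(1\le i\le n,\ 0\le k\le R)$. With
$$A_k=\{i\mid z_{ik}\le1\},\qquad\sigma_k=\Pi_{A_k}p_k,$$
we require, for each $k<R$,
$$p_{k+1}=p_k-\alpha_kH\sigma_k,\tag{6.2.1}$$
$$z_{ik}>1\ \text{ and }\ z_{i,k+1}=0\quad\text{for some }i.\tag{6.2.2}$$
In the application, $z_{ik}$ will be a slack divided by the tolerance. The *defect* of the chain is
$$\sum_k\alpha_k+\sum_{i,k}|z_{i,k+1}-z_{ik}-\alpha_kb_i\sigma_k|.$$

A *jam* is a sequence of chains, with the same $b_i$ and with bounded maps $H$, whose lengths tend to infinity and whose defects tend to zero. A *subjam* is obtained by passing to a subsequence and keeping one block of consecutive steps from each chain, with block lengths tending to infinity. It is again a jam. In a jam $W\ne\{0\}$, since otherwise (6.2.2) would make every defect at least $1$.

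Below, $o(1)$ refers to the sequence of chains and is uniform in $k$. Vectors $B_k$ attached to the chains of a jam are *aligned* if $B_k=\tau_k(e+o(1))$, where $\tau_k\ge0$ and $e$ is a single unit vector, the same for all chains.

**6.3. Lemma.** *If the differences $B_{k+1}-B_k$ are aligned on a jam, then the $B_k$ are aligned on a subjam.*

*Proof.* Let the differences be aligned with $e$. In each chain choose $l$ to minimize $|B_l|$. Summing the differences gives
$$B_k=B_l+\vartheta_k(e+o(1)),$$
with $\vartheta_k$ nondecreasing in $k$. Since $|B_k-B_l|\le2|B_k|$, the points $B_k'=B_l+\vartheta_ke$ satisfy $|B_k-B_k'|\le o(1)|B_k|$, and hence $|B_k-B_k'|\le o(1)|B_k'|$.

The $B_k'$ move monotonically along a line. Cut it into $\lfloor\sqrt R\rfloor$ intervals that subtend equal angles at the origin. If it passes through the origin, cut it into two half-lines instead. For large $R$, one piece contains at least $\sqrt R$ consecutive points $B_k'$, and the directions of the nonzero points in that piece differ by $o(1)$. Pass to a subsequence along which these directions converge. ∎

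The next proof descends through successive "derivatives" of $Pp_k$, as in [12], with alignment in place of constancy of sign.

**6.4. Lemma.** *Every jam has a subjam on which the vectors $Pp_k\in W$ are aligned.*

*Proof.* Put $B_k^j=(Pp_k,PHp_k,\dots,PH^jp_k)\in W^{j+1}$. By (6.2.1) and (6.0.2),
$$B_{k+1}^j-B_k^j=-\alpha_k(0,\dots,0,PH^{j+1}p_k)+O(\alpha_k|B_k^j|).\tag{6.4.1}$$
For $j=d-1$, the Cayley–Hamilton theorem and the boundedness of $H$ make the whole right side $O(\alpha_k|B_k^{d-1}|)$. Since $\sum\alpha_k\to0$, we get $|B_k^{d-1}-B_0^{d-1}|\le o(1)|B_0^{d-1}|$. So these vectors are aligned along a subsequence.

Suppose that the $B_k^{j+1}$ are aligned with $(e',e'')$, where $e''$ is the last component. If $e'\ne0$, the $B_k^j$ are aligned with $e'/|e'|$. If $e'=0$, then (6.4.1) reads
$$B_{k+1}^j-B_k^j=\alpha_k|B_k^{j+1}|\big((0,\dots,0,-e'')+o(1)\big),$$
and Lemma 6.3 aligns the $B_k^j$ on a subjam. Descending to $j=0$ proves the lemma. ∎

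**6.5. Lemma.** *There is no jam.*

*Proof.* Suppose that there is one, and choose it with $n+d$ least. We first prove:
$$\text{There is no subjam on which }\sum_k\alpha_k|h\sigma_k|\text{ is bounded for a fixed }h\ne0.\tag{6.5.1}$$

Suppose that there is, with $|h|=1$. Cut each chain into about $\sqrt R$ blocks of equal length and keep the block with the smallest sum. We may thus assume that $\sum\alpha_k|h\sigma_k|\to0$. Let $P'$ be the orthogonal projection onto $h^\perp$, and form $\Pi_A'$ from the vectors $P'b_i$. Since
$$(P'b_i)(P'\sigma_k)=b_i\sigma_k-(b_ih)(h\sigma_k),$$
(6.0.1) and Lemma 6.1 give $|\sigma_k-\Pi_{A_k}'P'p_k|\le C|h\sigma_k|$. Define
$$p_0'=P'p_0,\qquad\sigma_k'=\Pi_{A_k}'p_k',\qquad p_{k+1}'=p_k'-\alpha_kP'H\sigma_k',$$
and put $D=\sum\alpha_k|\sigma_k-\sigma_k'|$. Then $|P'p_k-p_k'|\le\|H\|D$, so
$$D\le C\sum\alpha_k|h\sigma_k|+\|H\|D\sum\alpha_k.$$
Hence $D\to0$. With the same $\alpha_k$ and $z_{ik}$, we have obtained a jam in $h^\perp$. This contradicts minimality and proves (6.5.1).

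By Lemma 6.4 we may assume that $Pp_k=\tau_k(e+o(1))$ for a unit vector $e\in W$. Among the subjams on which the collection $\mathcal A=\{A_0,\dots,A_R\}$ is the same for all chains, choose one with the fewest sets in $\mathcal A$. After finitely many chains are discarded, every member of $\mathcal A$ occurs in both the first and the last third of each chain. Otherwise those thirds would supply a subjam with a smaller collection. Also, every index $i$ belongs to some member of $\mathcal A$, since otherwise it could be deleted, reducing $n$.

Choose $A^*\in\mathcal A$ so that $e^*=\Pi_{A^*}e$ has least norm.

*Case 1: $e^*=e$.* Then $|\Pi_Ae|\ge|e|$, and so $\Pi_Ae=e$, for all $A\in\mathcal A$. Thus $P\sigma_k=\tau_k(e+o(1))$. Choose $i$ with $b_ie\ne0$. In all late chains, the numbers $b_i\sigma_k$ do not change sign. We have $0\le z_{ik}\le1$ at some $k$ in the first third and at some $k$ in the last third. Between these, $\sum\alpha_k|b_i\sigma_k|\le1+o(1)$. This contradicts (6.5.1).

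*Case 2: $e^*\ne e$.* Write $h=e^*-e=\sum_{i\in A^*}w_ib_i$ with $w_i\ge0$. We claim that
$$h(\Pi_Ae')\le0\qquad\text{for all }A\in\mathcal A\text{ and all }e'\text{ near }e.\tag{6.5.2}$$
If $\Pi_Ae\ne e^*$, this follows by continuity, since $|e^*|\le|\Pi_Ae|$ gives
$$h(\Pi_Ae)=e^*(\Pi_Ae)-|\Pi_Ae|^2\le-\tfrac12|\Pi_Ae-e^*|^2<0.$$
Let $\Pi_Ae=e^*$, and suppose that (6.5.2) fails along a sequence $e'\to e$. We may assume that the positive weights in (6.0.1) for $\Pi_Ae'$ have a fixed index set $S$. Then $h=\lim(\Pi_Ae'-e')$ lies in the span of the $b_i$, $i\in S$. These vectors are orthogonal to $\Pi_Ae'$, so $h(\Pi_Ae')=0$. This contradiction proves the claim.

By (6.0.2) and (6.5.2), $h\sigma_k\le0$ in all late chains. The nonnegative quantity $\sum w_iz_{ik}$ is at most $\sum w_i$ at some $k$ in the first third. Its increments are $\alpha_kh\sigma_k$, up to a total error $o(1)$. From that $k$ on, therefore,
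$$\sum\alpha_k|h\sigma_k|\le\sum w_i+o(1).$$
This again contradicts (6.5.1). ∎

## 7. Linear Convergence of the Algorithm

**7.0.** We return to (P) and assume (U). List the maximands and constraints that are binding at $\bar x$ as $G_1,\dots,G_n$, and put $b_i=\nabla G_i(\bar x)$. Let $A_k$ be the set of those that are $\varepsilon_k$-binding at $x_k$.

We use Hoffman's theorem [4]: the distance from a point to the solution set of a fixed consistent finite system of linear equations and inequalities is at most a constant times the violation of the system at that point.

**7.1. Lemma.** *Assume* (U). *There is $c_1>0$ such that, if $|s_k|\le c_1$, then only $G_1,\dots,G_n$ can be $\varepsilon_k$-binding at $x_k$ or $x_{k+1}$, and*
$$|t_k|\le C\sqrt{\varepsilon_k},\qquad|t_k-\Pi_{A_k}\nabla L(x_k)|\le C\varepsilon_k.$$

*Proof.* Put $\rho=\sqrt{\varepsilon_k}<|s_k|$. The first assertion follows from Lemma 5.2.

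Let $\Sigma_A$ be the set of weights $w\ge0$, supported in $A$, whose entries on the maximands sum to $1$. By (3.1) and Lemma 5.1, $s_k=\sum w_i\nabla G_i(x_k)$ with $w\in\Sigma_{A_k}$ and $|w|\le C$. Hence
$$\Big|\sum w_ib_i\Big|\le|s_k|+C\rho.\tag{7.1.1}$$
The finitely many polyhedra $\{\sum w_ib_i\mid w\in\Sigma_A\}$ are closed. For small $c_1$, the one belonging to $A_k$ must therefore contain $0$. Thus $\Sigma_{A_k}$ contains a multiplier, and minimality of $s_k$ gives $|s_k|\le|\nabla L(x_k)|\le C\rho$. By (5.1.1), $|t_k|\le C\rho$ and $t_k=s_k+O(\rho^2)$.

By (7.1.1) and Hoffman's theorem, some multiplier $\bar w$ satisfies $|w-\bar w|\le C\rho$. Using (U) and $\sum\bar w_ib_i=0$, we obtain
$$s_k=\nabla L(x_k)+\sum(w_i-\bar w_i)\nabla G_i(x_k)=\nabla L(x_k)+\sum w_ib_i+O(\rho^2).$$
By (3.2), $b_is_k\ge-C\rho^2$ for $i\in A_k$, and $b_is_k\le C\rho^2$ when $w_i>0$. Apply Lemma 6.1 with $p=s_k-\sum w_ib_i$, and use that $\Pi_{A_k}$ is nonexpansive. ∎

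**7.2. Theorem.** *In addition to the standing assumptions of Section 2, assume* (U). *Suppose that near $\bar x$ the Hessian of $L$ exists and is Hölder continuous of order $\nu\in(0,1]$.*

(i) *If $\nu=1$, then $E_k\le Ce^{-ck}$.*

(ii) *If $\nu<1$, then $E_k=O(k^{-2(2+\nu)/(1-\nu)})$.*

*Proof.* For a tolerance $\varepsilon=\rho^2$, put $T=\rho^{(1-\nu)/(2+\nu)}$. Then $T$ is bounded and
$$T(\rho T)^{1+\nu}=\varepsilon.\tag{7.2.1}$$
We claim that every $\varepsilon$-phase has at most $C/T$ iterations. Summing over phases then gives $k+1\le C(1+\log(\bar\varepsilon/\varepsilon_k))$ in case (i), and $k+1\le C\varepsilon_k^{-(1-\nu)/(4+2\nu)}$ in case (ii). The theorem follows by Lemma 5.2.

Suppose that the claim is false. Then there are phases, possibly from different starting points, whose lengths $R^*$ satisfy $R^*T\to\infty$. Cut each into blocks of $R=\lfloor\sqrt{R^*T}\rfloor$ iterations. The total decrease in a phase is at most $C\varepsilon$, so one block has
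$$\sum\Delta_k\le C\varepsilon R/R^*=o(\varepsilon T).$$
Number the iterates of that block $x_0,\dots,x_R$. In all late blocks Lemma 5.3(ii) applies to every step, and gives
$$\sum\alpha_k=o(T),\qquad\max|s_k|=o(1).\tag{7.2.2}$$
So Lemma 7.1 applies as well. In particular $|x_k-x_0|\le C\rho T$. With $H=\nabla^2L(x_0)$,
$$\nabla L(x_k)=\nabla L(x_0)-H\sum_{l<k}\alpha_lt_l+O((\rho T)^{1+\nu}).$$

Define $p_0=\nabla L(x_0)/\varepsilon$, $\sigma_k=\Pi_{A_k}p_k$ and $p_{k+1}=p_k-\alpha_kH\sigma_k$. Put $D=\sum\alpha_k|t_k-\varepsilon\sigma_k|$. By Lemma 7.1 and the last display,
$$|t_k-\varepsilon\sigma_k|\le C\varepsilon+|\nabla L(x_k)-\varepsilon p_k|\le C\big(\varepsilon+(\rho T)^{1+\nu}+D\big).$$
Multiply by $\alpha_k$ and sum. By (7.2.1) and (7.2.2), $D=o(\varepsilon)$.

Put $z_{ik}=-G_i(x_k)/\varepsilon$ for a constraint and $z_{ik}=(F(x_k)-G_i(x_k))/\varepsilon$ for a maximand. Then $A_k=\{i\mid z_{ik}\le1\}$ for $k<R$, and Lemma 5.3(ii) gives (6.2.2). Along each step $\nabla G_i=b_i+O(\rho)$, and $|t_k|\le C\rho$. Therefore
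$$\sum_{i,k}|z_{i,k+1}-z_{ik}-\alpha_kb_i\sigma_k|\le\frac C\varepsilon\Big(\sum\Delta_k+\rho^2\sum\alpha_k+D\Big)=o(1).$$
We have constructed a jam, contrary to Lemma 6.5. ∎

## 8. Hölder Hessians

The exponent in Theorem 7.2(ii) cannot be improved. We use the familiar device of prescribing the iterates and fitting the gradients with disjoint bumps.

**8.1. Theorem.** *Let $0<\nu<1$ and $q=(2+\nu)/(1-\nu)$. There is a problem* (P) *in $\mathbb R^3$, with $r=1$ and $v_1$ linear, such that:*

(i) *$f$ is strongly convex and its Hessian is Hölder continuous of order $\nu$;*

(ii) *the constraints binding at $\bar x$ are affine, with independent gradients;*

(iii) *one sequence generated by the algorithm satisfies $F(x_k)-F(\bar x)\ge ck^{-2q}$ for all $k\ge1$.*

*Proof.* Write $x=(\xi,\eta,\zeta)$, and let $e_1,e_2,e_3$ be the coordinate vectors. Take
$$g_1=-\xi,\qquad g_2=-\eta,\qquad g_3=|x|^2-1,\qquad v_1=\zeta,\qquad f=F-\zeta,$$
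where $F$ is to be constructed. Put
$$\zeta_k=k^{-q},\qquad h_k=2\zeta_k^2,\qquad\ell_k=\zeta_k-\zeta_{k+1}\sim q\zeta_k/k.$$
Let $Z_k=(h_k,0,\zeta_k)$ for even $k$ and $Z_k=(0,h_k,\zeta_k)$ for odd $k$. The constraint binding at $Z_k$ has gradient $-e$, where $e=e_2$ or $e_1$, respectively. Only large $k$ will be used.

Set $\hat t_k=(\zeta_k/\ell_k)(Z_k-Z_{k+1})$. Its third coordinate is $\zeta_k$. Its other two coordinates have exact order $k\zeta_k^2=o(\zeta_k)$, and $\hat t_ke<0$. Define
$$\Lambda(s)=\frac{|s|^2}{2|s-e_3|+3}.$$
For $0\le\lambda\le\zeta_k^2$ we have $|\hat t_k+\lambda e|^2\le h_k$. So the continuous map $\lambda\mapsto\Lambda(\hat t_k+\lambda e)$ takes $[0,\zeta_k^2]$ into itself and has a fixed point. This yields a vector $\hat s_k$ with
$$\hat t_k=\hat s_k-\Lambda(\hat s_k)e,\qquad\hat s_ke<0,\qquad|\hat s_k|^2\le h_k.\tag{8.1.1}$$
Since $2q-1=(q+1)(1+\nu)$, we also have $\hat s_k-Z_k=O(k\zeta_k^2)=O(\ell_k^{1+\nu})$.

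Let $\chi$ be a smooth function, supported in $|x|\le\frac14$ and equal to $1$ near $0$. Define
$$F(x)=\tfrac12|x|^2+\sum_{k\ge k_1}\chi\Big(\frac{x-Z_k}{\ell_k}\Big)\,(\hat s_k-Z_k)(x-Z_k).$$
The terms of the sum have disjoint supports, none containing $0$. The derivatives of order $j\le3$ of the $k$th term are $O(\ell_k^{2+\nu-j})$. Hence the series converges in $C^2$, and the Hessians of its terms have uniformly bounded Hölder constants of order $\nu$. Any two points lie in at most two of the supports, so $\nabla^2F$ is Hölder continuous of order $\nu$. For large $k_1$ its eigenvalues lie in $[\frac12,2]$. Moreover,
$$\bar x=0,\qquad F(0)=0,\qquad F(Z_k)=\tfrac12|Z_k|^2,\qquad\nabla F(Z_k)=\hat s_k.$$
This proves (i) and (ii).

Suppose that the algorithm is at $Z_k$. The tolerance accepted in Step 2 satisfies $\varepsilon<|y_\varepsilon|^2\le|\hat s_k|^2\le h_k$. So the only $\varepsilon$-binding constraint is the one with gradient $-e$. By (8.1.1), Steps 2–4 produce $s=\hat s_k$, $u=-e$, $\lambda=\Lambda(\hat s_k)$ and $t=\hat t_k$. The ray first meets a new constraint at $Z_{k+1}$, where $\alpha=\ell_k/\zeta_k\to0$. By Lemma 5.3(i), the next iterate is $Z_{k+1}$ once $k$ is large.

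Starting from $Z_{k_2}$ with $k_2$ large, we get $x_k=Z_{k+k_2}$ and $F(x_k)\ge\frac12(k+k_2)^{-2q}$. ∎

## 9. A Redundant Constraint

**9.0.** We now show that Theorem 5.4 is sharp, and that no amount of smoothness can replace (U) in Theorem 7.2.

Put $\gamma=1/(2\sqrt2+1)$, so that $\frac14<\gamma<\frac27$. By the intermediate value theorem there is $\kappa\in(\frac14,\frac12)$ with
$$(\kappa+\tfrac12)^2=\gamma\big(\tfrac54+(1+\kappa)^2\big).\tag{9.0.1}$$
For $x=(\xi,\eta,\zeta,\omega)\in\mathbb R^4$, take $r=1$, $v_1=0$ and
$$f=\omega+\tfrac12\Big(\zeta+\frac{\xi-\eta}4\Big)^2+\tfrac12(\xi^2+\eta^2+\omega^2),$$
$$g_1=-\xi,\qquad g_2=-\eta,\qquad g_3=\frac1{2\kappa}\Big(\kappa\zeta-\frac{\xi-\eta}2\Big)^2-\omega,\qquad g_4=|x|^2-1,\qquad g_5=-\omega.$$
The function $f$ is strongly convex, $\bar x=0$, and $F(\bar x)=0$. We may take $a=(\frac14,\frac14,0,\frac14)$ and any $\bar\varepsilon\in(0,\frac14)$. The constraint $g_5\le0$ follows from $g_3\le0$.

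**9.1. Theorem.** *For the problem of 9.0 with the constraints $g_1,\dots,g_4$, we have $E_k\le Ce^{-ck}$. With the constraints $g_1,\dots,g_5$, we have*
$$ck^{-2}\le E_k\le Ck^{-2}\qquad\text{for all large }k.$$

*Proof.* Without $g_5$, the gradients of the constraints binding at $0$ are independent, and Theorem 7.2(i) applies. With $g_5$, the upper bound is Theorem 5.4. It remains to prove the lower bound.

Let $\varepsilon=2^{-l}\bar\varepsilon=\rho^2$ be small. Write $h=\xi+\eta$, and consider points with
$$\tfrac32\varepsilon\le h\le\tfrac52\varepsilon,\qquad0.96\rho\le\zeta\le\rho,\qquad|\omega-\varepsilon|\le2\rho^3.\tag{9.1.1}$$
Such a point is of *type A* if $\eta=0$ and $\omega\le\varepsilon$. It is of *type B* if $\xi=0$ and $\omega>\varepsilon$. We compute one iteration with tolerance $\varepsilon$ from each type. All error terms are uniform on (9.1.1).

Since $g_3=\frac\kappa2\zeta^2-\varepsilon+O(\rho^3)\in(-\varepsilon,0)$, both types are feasible. We have $I_\varepsilon=\{2,3,5\}$ for type A and $I_\varepsilon=\{1,3\}$ for type B. Also,
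$$\nabla f=(\zeta/4,-\zeta/4,\zeta,1)+O(\rho^2),\qquad\nabla g_3=(-\zeta/2,\zeta/2,\kappa\zeta,-1)+O(\rho^2).$$
For a vector $s$, write $s'$ for its first three coordinates and $s_\omega$ for the last.

For type A, put $s=\nabla f+(1+\omega)\nabla g_5$. Then
$$s'=\zeta(\tfrac14,-\tfrac14,1)+O(\rho^2),\qquad s_\omega=0,\qquad|s|^2=\tfrac98\zeta^2+O(\rho^3).$$
We have $\nabla g_5s=0$, $\nabla g_2s>0$ and $\nabla g_3s=(\kappa-\frac14)\zeta^2+O(\rho^3)>0$. Hence $s=y_\varepsilon$, by (6.0.1).

For type B, put $s=\nabla f+\mu\nabla g_3$, where $\mu=1+O(\rho^2)$ is chosen so that $\nabla g_3s=0$. Then
$$s'=\zeta(-\tfrac14,\tfrac14,1+\kappa)+O(\rho^2),$$
and the equation $\nabla g_3s=0$ gives
$$s_\omega=(\kappa+\tfrac12)^2\zeta^2+O(\rho^3),\qquad|s|^2=\big(\tfrac18+(1+\kappa)^2\big)\zeta^2+O(\rho^3).$$
Since $\nabla g_1s>0$, again $s=y_\varepsilon$. In both cases $|s|^2>\varepsilon$, because $\frac98(0.96)^2>1$. So the tolerance is not reduced.

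Next consider Step 3 for type A. The coefficients of the linear program are within $O(\rho)$ of their values at the origin, where its inequalities read $\mu_2\ge1$ and $\mu_3+\mu_5\ge1$. The choice $\mu_2=\mu_3=1+C\rho$, $\mu_5=0$ is feasible. Hence every optimal solution has $\mu_2=1+O(\rho)$ and $\mu_3+\mu_5=1+O(\rho)$, and
$$u=(0,-1,0,-1)+O(\rho).$$
In the same way, $u=(-1,0,0,-1)+O(\rho)$ for type B. In both cases $M=\sqrt2+O(\rho)$ and $\lambda=\gamma|s|^2+O(\rho^3)$. Using (9.0.1) for type B, we obtain
$$t'=s'+O(\rho^2),\qquad t_\omega=\mp\tfrac98\gamma\zeta^2+O(\rho^3),$$
with the upper sign for type A.

The first new constraint is met when the positive one of $\xi,\eta$ reaches zero. This happens at $\alpha=4h/\zeta+O(\rho^2)=O(\rho)$, and by Lemma 5.3(i) the step ends there. The new point satisfies
$$h^+=h+O(\rho^3),\qquad0<\zeta-\zeta^+=O(\rho^2),\qquad\omega^+=\omega\pm\tfrac92\gamma h\zeta+O(\rho^4).\tag{9.1.2}$$

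Now start from the point $x_0=(2\varepsilon,0,\rho,\varepsilon-\rho^3)$, which is of type A. For $\varepsilon'\ge2\varepsilon$,
$$|y_{\varepsilon'}(x_0)|^2\le|y_\varepsilon(x_0)|^2=\tfrac98\varepsilon+O(\rho^3)\le\varepsilon'.$$
Thus Step 2 lowers the tolerance from $\bar\varepsilon$ to exactly $\varepsilon$.

Suppose that $x_0,\dots,x_{k-1}$ are alternately of types A and B. By (9.1.2), the product $h\zeta$ changes by $O(\rho^4)$ per step, so successive increments of $\omega$ cancel in pairs up to $O(\rho^4)$. Therefore
$$h_k=2\varepsilon+O(k\rho^3),\qquad0\le\rho-\zeta_k=O(k\rho^2),$$
$$\omega_k=\begin{cases}\varepsilon-\rho^3+O(k\rho^4),&k\text{ even},\\ \varepsilon+(9\gamma-1)\rho^3+O(k\rho^4),&k\text{ odd}.\end{cases}$$
Here $1<9\gamma-1<2$. So there is $c_2>0$, independent of $\rho$, such that $x_k$ continues the alternation whenever $k\le c_2/\rho$. By induction,
$$F(x_k)\ge\omega_k\ge\rho^2/2\qquad\text{for all }k\le c_2/\rho.$$
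Given a large $k$, choose $l$ so that $c_2/(2k)<\rho\le c_2/k$. Then $E_k\ge c_2^2/(8k^2)$. ∎

**9.2.** In Theorem 9.1 the problem is fixed but the starting point depends on $k$, whereas Theorem 8.1 exhibits a single slow sequence. We have not decided whether a single sequence can converge sublinearly when all the data are quadratic and (QG) holds. The constants in Theorem 7.2 come from a compactness argument and are not explicit.
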